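# THE LIMIT LAWS OF MONOTONE PERCENTILE REGRESSION ESTIMATES: AN ALMOST EVERYWHERE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Monotone regression, percentile regression, domains of attraction, regular variation, Chernoff's distribution.

**Abstract.** The monotone estimate of the $p$th conditional percentile at a point $x$ is considered for equally spaced or uniformly sampled observation points. The conditional distribution function is assumed only to be jointly continuous and monotone in $x$, with unique percentiles. At almost every pair $(x,p)$ where the percentile curve is not locally constant, Chernoff's law is shown to be the only possible nondegenerate limit, whatever the centering and scaling. Limits whose support is unbounded in both directions are also classified for every $x$ and almost every $p$, and for every $p$ and almost every $x$ where the curve is not locally constant. Each of these two cases gives a two-parameter family. In all three cases, necessary and sufficient conditions for convergence are obtained.

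**1. INTRODUCTION.** A percentile curve which is known to be nondecreasing can be estimated without a smoothing parameter by the max-min procedure of Robertson and Waltman (1968). Wright (1984) found the large sample distribution of this estimate, building on Prakasa Rao (1969), Brunk (1970) and Wright (1981). He assumed that the curve behaves like a power at the point of interest, and that the error distribution functions are, uniformly, close to linear at their $p$th percentile. When the power is one, the limit is the law of Chernoff (1964). Related results are given by Abrevaya (2005) and Álvarez and Yohai (2012).

For least squares, the assumption on the curve has been weakened by Anevski and Hössjer (2006), by Cator (2008), who allows regular variation with unequal sides, and by Mallick, Sarkar and Kuchibhotla (2023), who allow general convex drifts in triangular arrays. The last authors also ask for a characterization of all possible limits. The conditions in these papers are sufficient ones. For the ordinary sample percentile, Smirnov (1949) found all the limit laws and their domains of attraction; see also Knight (1998).

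Here the question is studied for monotone percentile regression in the stochastically ordered model of Mösching and Dümbgen (2020) and Henzi, Ziegel and Gneiting (2021). For least squares, the drift of the underlying cumulative sum process is fixed by a function of one variable. For percentiles it involves an arbitrary monotone function of two variables, and at a single point and percentile new laws can appear (Section 6).

We show that this freedom is confined to null sets. Consider limits with support unbounded in both directions. At every point, and for almost every percentile, they are Wright's laws, extended to unequal sides and to an infinite exponent, and a regularly varying form of both of his assumptions is necessary. For every percentile, and at almost every point outside the intervals of constancy, they form a second family, which is the analogue of Smirnov's. The two families meet in Chernoff's law. When point and percentile are both typical, the restriction on the support can be removed. No densities or derivatives are assumed.

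The proof borrows from the theory of tangent measures (Preiss (1987)) the principle that, at almost every point, a rescaled limit inherits the properties of neighboring points. This is combined with a large deviation estimate, which recovers the drift from the tails of the estimator.

**2. THE LIMIT LAWS OF THE PERCENTILE ESTIMATOR.** Let $0<x_{r1}<\dots<x_{rr}<1$ be observation points, possibly random, and let $\nu_r(J)$ be the number of them in $J$. Given these points, let the $Y_{rk}$ be independent with distribution functions $G(\cdot\mid x_{rk})$. We assume the following.

(1) $G(y\mid x)$ is jointly continuous and nonincreasing in $x$. For each $x,p\in(0,1)$, the equation $G(y\mid x)=p$ has exactly one root $y=\theta(x,p)$.

(2) $\nu_r(J_r)/(r|J_r|)\to1$ in probability whenever $J_r\subset(0,1)$ are intervals with $r|J_r|\to\infty$.

Equally spaced points and uniform samples satisfy (2). Samples from another continuous, strictly increasing distribution function are covered by transforming the $x$ axis. The estimator is

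$$\hat\theta_r(x,p)=\max_{x_{ri}\le x}\ \min_{x_{rj}\ge x}\ Q_{r,p}([x_{ri},x_{rj}]),\tag{3}$$

where $Q_{r,p}(J)$ is the $\lceil p\nu_r(J)\rceil$th order statistic of the observations made in $J$. It is taken to be constant beyond the extreme observation points.

A nondegenerate distribution function $H$ is a *limit law at* $(x,p)$ if $(\hat\theta_r(x,p)-b_r)/a_r$ converges in distribution to $H$ for some constants $a_r>0$ and $b_r$. It is determined up to type, that is, up to an increasing affine change of variable. We call $H$ *two-tailed* if $0<H(t)<1$ for all $t$. The pair $(x,p)$ is *flat* if $\theta(\cdot,p)$ is constant in a neighborhood of $x$.

Set $G(y\mid x)=\infty$ for $x\le0$ and $G(y\mid x)=-\infty$ for $x\ge1$. We say that $G$ has *local form* $d$ at $(x,p)$ if there are positive functions $h(a)$ and $\sigma(a)$ for which

$$\frac{G(\theta(x,p)+ta\mid x+sh(a))-p}{\sigma(a)}\longrightarrow d(s,t)\qquad\text{as }a\downarrow0\tag{4}$$

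at the continuity points of $d$. Write $u_\pm=\max(\pm u,0)$ and let $0<\rho<1$. Two families of local forms will arise:

$$d(s,t)=t-\psi(s),\qquad \psi(s)=(\rho s_+)^\alpha-((1-\rho)s_-)^\alpha,\qquad 0<\alpha\le\infty,\tag{5}$$

$$d(s,t)=\rho\,(t-s)_+^\gamma-(1-\rho)(t-s)_-^\gamma,\qquad 0\le\gamma<\infty.\tag{6}$$

Here $0^0=0$, and $u^\infty$ is $0$ for $u<1$ and $\infty$ otherwise.

Let $W$ be a standard two-sided Wiener process. Denote by $\mathcal W(\alpha,\rho)$ the law of the slope at zero of the greatest convex minorant of $W(s)+\int_0^s\psi$. Denote by $\mathcal S(\gamma,\rho)$ the law of the minimizer of $W(u)+\rho u_+^{\gamma+1}+(1-\rho)u_-^{\gamma+1}$. Up to type, Wright's laws are the $\mathcal W(\alpha,\frac12)$ with $\alpha<\infty$, and both $\mathcal W(1,\frac12)$ and $\mathcal S(1,\frac12)$ are Chernoff's law.

**THEOREM.** *Suppose that (1) and (2) hold.*

(a) *Fix $x$. For almost every $p$, there is a two-tailed limit law at $(x,p)$ if and only if $G$ has a local form (5) there. The limit is then of type $\mathcal W(\alpha,\rho)$.*

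(b) *Fix $p$. For almost every $x$ such that $(x,p)$ is not flat, there is a two-tailed limit law at $(x,p)$ if and only if $G$ has a local form (6) there. The limit is then of type $\mathcal S(\gamma,\rho)$.*

(c) *For almost every $(x,p)$ which is not flat, there is a limit law at $(x,p)$, two-tailed or not, if and only if $G$ has local form $t-s$ there. The limit is then of Chernoff's type.*

*The conditions are sufficient at every point. The scale $a_r$ varies regularly with index $-1/k$, where $k=2+1/\alpha$, $k=2\gamma+1$ and $k=3$, respectively.*

The local form $t-s$ holds wherever $G$ is differentiable with nonzero partial derivatives. Part (c) says that no other law arises where these derivatives vanish or fail to exist, which under (1) may happen at almost every $(x,p)$. For identically distributed errors, part (b) takes the following form.

**COROLLARY.** *Suppose that (1) and (2) hold with $G(y\mid x)=G_0(y-\theta(x))$ and $G_0(0)=p$. At almost every $x$ near which $\theta$ is not constant, there is a two-tailed limit law if and only if, for some $\gamma\ge0$ and $0<\rho<1$,*

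$$\lim_{a\downarrow0}\frac{G_0(ta)-p}{G_0(a)-G_0(-a)}=\rho t_+^\gamma-(1-\rho)t_-^\gamma,\qquad \lim_{h\downarrow0}\frac{\theta(x+sh)-\theta(x)}{\theta(x+h)-\theta(x)}=s\tag{7}$$

*for all $s$ and $t$.*

For $\gamma>0$, the first condition in (7) is Smirnov's condition for a continuous limit law of the sample percentile. For $\gamma=0$ the sample percentile has no nondegenerate limit law, although the monotone estimator has one.

**3. THE WIENER APPROXIMATION.** We work with nonincreasing functions $e:\mathbb R\to[-\infty,\infty]$. Equality and convergence refer to continuity points, so every sequence has a convergent subsequence. Call $e$

- *high* if $e(0-)=\infty$ or $e(\infty)\ge0$;
- *low* if $e(0+)=-\infty$ or $e(-\infty)\le0$;
- *proper* if it is neither.

Just two functions are both high and low: zero, and the function which jumps from $\infty$ to $-\infty$ at the origin. These are called *indeterminate*. A monotone family with one proper member has no indeterminate member.

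A proper $e$ is finite near zero and takes both signs. For such $e$, put $X(s)=W(s)+\int_0^se$. Let $M^+$ and $M^-$ be the suprema of $X$ over $s\ge0$ and $s\le0$, and set

$$\pi(e)=P\{M^+>M^-\}.$$

The two suprema are independent, finite and positive. They have no atoms, since $\sup_{s\ge\epsilon}X(s)$ has a density for each $\epsilon>0$. Every subinterval of a small neighborhood of zero contains the maximizer of $X$ with positive probability. Hence $0<\pi(e)<1$, and

$$\pi(e(s+\cdot))<\pi(e)\quad\text{for small }s>0.\tag{8}$$

Put $\pi(e)=1$ if $e$ is high and not low, and $\pi(e)=0$ if $e$ is low and not high. Then $\pi$ is nondecreasing in $e$, and Brownian scaling gives

$$\pi(c\,e(c^2\,\cdot))=\pi(e),\qquad c>0.\tag{9}$$

Replacing $e(s)$ by $-e(-s)$ replaces $\pi$ by $1-\pi$. Appeals to symmetry below refer to this reflection.

Write $K_r(x,p;y)=P\{\hat\theta_r(x,p)\le y\}$. The first lemma is the usual argument based on the switching relation (Groeneboom (1985)), extended to infinite drifts.

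**Lemma 1.** *Let $(x_r,p_r)\to(x,p)\in(0,1)^2$, let $rh_r\to\infty$, and define $\sigma_r>0$ by $rh_r\sigma_r^2=p(1-p)$. Suppose that*

$$e_r(s)=\{G(y_r\mid x_r+sh_r)-p_r\}/\sigma_r$$

*converges to a function $e$ which is not indeterminate. Then $K_r(x_r,p_r;y_r)\to\pi(e)$. The same holds along subsequences, and $\pi$ is continuous at every such $e$.*

**Proof.** Let $S(u)=\sum_{x_{rk}\le u}(I_{\{Y_{rk}\le y_r\}}-p_r)$. By (3), $\hat\theta_r(x_r,p_r)\le y_r$ if and only if

$$\max_{x_{rj}\ge x_r}S(x_{rj})\ge\max_{x_{ri}\le x_r}S(x_{ri}-).$$

Put $X_r(s)=\{S(x_r+sh_r)-S(x_r)\}/(rh_r\sigma_r)$, with one-sided suprema $M_r^\pm$. The displayed inequality compares $M_r^+$ with $M_r^-$, up to an error of at most $2/(rh_r\sigma_r)\to0$. Conditioning on the observation points and using (2), we have three facts.

(i) On compact intervals interior to $\{|e|<\infty\}$, the increments of $X_r$ converge weakly to those of $W+\int e$. This is the invariance principle for bounded independent summands, whose variances tend to $p(1-p)$ there.

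(ii) On an interval of length $\epsilon$, the oscillation of $X_r$ about its conditional mean is $O_P(\epsilon^{1/2})$, by Kolmogorov's inequality.

(iii) If $e_r\le-C<0$ on $(s_0,\infty)$, Hoeffding's lemma and the maximal inequality for supermartingales give

$$P\Big\{\sup_{s\ge s_0}X_r(s)-X_r(s_0)>v\Big\}\le e^{-8p(1-p)Cv}.$$

Suppose that $e$ is not high. Then $e_r$ is bounded above on $[0,\infty)$. Let $s_1\ge0$ be the point beyond which $e=-\infty$. If $s_1<\infty$, apply (ii) within $\epsilon$ of $s_1$, and (iii), with $C$ arbitrarily large, beyond $s_1+\epsilon$. If $s_1=\infty$, use (iii) and the fact that $X(s)\to-\infty$. Together with (i), this shows that $M_r^+$ converges in distribution to the finite variable $M^+$, which is zero if $e(0+)=-\infty$. The same applies to $M_r^-$ if $e$ is not low. For proper $e$ the convergence is joint and ties have probability zero, which proves the assertion in that case.

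Now let $e$ be high and not low. If $e(0-)<\infty$, then $e$ is finite and nonnegative on $[0,\infty)$. So $M_r^+\to\infty$ in probability by (i), while $M_r^-$ is tight. If $e(0-)=\infty$, then $M_r^-\to0$ in probability, while $M_r^+$ stays away from zero in probability. The last claim follows from (i) and (ii) if $e$ is finite just to the right of zero, and from (ii) and the divergence of the mean otherwise. Thus the limit is one. The low case is symmetric.

The same argument, applied to $W+\int e_r$, proves the continuity of $\pi$. ∎

For proper $e$, define the finite numbers

$$I^+(e)=\tfrac12\int_0^\infty e_+^2,\qquad I^-(e)=\tfrac12\int_{-\infty}^0e_-^2 .$$

**Lemma 2.** *If $e$ is proper, then $1-\pi(e)\le \exp\{-I^+(e)\}$ and $\pi(e)\le \exp\{-I^-(e)\}$. As $\lambda\to\infty$,*

$$-\lambda^{-1}\log\{1-\pi(\lambda^{1/2}e)\}\to I^+(e),\qquad-\lambda^{-1}\log\pi(\lambda^{1/2}e)\to I^-(e).$$

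**Proof.** By symmetry we consider only $I^+$. For the inequality we may suppose that $e_0=e(0+)>0$. As in Cator (2008), $M^-$ is stochastically smaller than an exponential variable with rate $2e_0$. Integration by parts gives $\int_0^\infty e_+\,dX\le e_0M^+$. Hence

$$1-\pi(e)\le E\exp(-e_0M^+)\le E\exp\Big(-\int_0^\infty e_+\,dX\Big)=\exp\{-I^+(e)\}.$$

For the lower bound, let $X$ have drift $\lambda^{1/2}e$ under $P$. Obtain $\tilde P$ by deleting the positive part of this drift on $(0,\infty)$. Since $e$ is bounded near zero, $X(-1/\lambda)\ge\lambda^{-1/2}$ with probability bounded away from zero. Fix $s_0>0$ with $e(s_0)<0$. Under $\tilde P$, the supremum of $X$ on $[0,s_0]$ is below $\frac12\lambda^{-1/2}$ with probability at least $c\lambda^{-1/2}$. Independently, its rise after $s_0$ is below $\frac12\lambda^{-1/2}$ with probability bounded away from zero. Thus $\tilde P\{M^+\le M^-\}\ge c'\lambda^{-1/2}$.

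By the Cameron–Martin formula, $dP/d\tilde P=\exp\{\lambda^{1/2}N-\lambda I^+(e)\}$, where $N$ is centered normal with variance $2I^+(e)$ under $\tilde P$. Therefore

$$1-\pi(\lambda^{1/2}e)\ge \exp\{-\lambda I^+(e)-\lambda^{2/3}\}\big(c'\lambda^{-1/2}-\tilde P\{N<-\lambda^{1/6}\}\big),$$

and the limit follows. ∎

**Proof of sufficiency.** Assume (4) with (5) or (6). Let $a\to0$ and $a'/a\to\lambda\in(0,\infty)$. Taking $s=0$ shows that $\sigma(a)\to0$, and that $\sigma(a')/\sigma(a)$ tends to $\lambda$ or $\lambda^\gamma$, respectively. Locating the change of sign in $s$ shows that $h(a')/h(a)$ tends to $\lambda^{1/\alpha}$ or $\lambda$.

So $h\sigma^2$ varies regularly with index $k$, with locally uniform convergence. We can therefore choose $a_r$, regularly varying with index $-1/k$, such that $rh(a_r)\sigma(a_r)^2\to p(1-p)$. Lemma 1 gives

$$K_r(x,p;\theta(x,p)+ta_r)\to\pi(d(\cdot,t)).$$

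Each $d(\cdot,t)$ is proper, and its limits as $t\to\infty$ and $t\to-\infty$ are high and low. So this is a two-tailed distribution function. For (5) it is $\mathcal W(\alpha,\rho)$ by the switching relation. For (6), the substitution $u=t-s$ shows that it is of type $\mathcal S(\gamma,\rho)$. ∎

The corollary follows from part (b), because in its setting (7) is equivalent to the local form (6). Indeed, $s=0$ in (4) gives the first half of (7). The sign of (6) gives $\{\theta(x+sh(a))-\theta(x)\}/a\to s$, and the regular variation of $h$ then gives the second half. Conversely, take $\sigma(a)=G_0(a)-G_0(-a)$ and choose $h(a)$ with $\theta(x+h(a))-\theta(x)=a$.

**4. TANGENTS AT A TYPICAL POINT.** Let $\Omega$ be $\{x\}\times(0,1)$ in case (a), $(0,1)\times\{p\}$ in case (b), and $(0,1)^2$ in case (c). In the last two cases remove the flat pairs, which form a Borel set. A shift $(s,\delta)$ is *admissible* if $s=0$ in case (a), if $\delta=0$ in case (b), and always in case (c).

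We first make the normalization measurable. For $\eta\in\{\frac13,\frac14,\dots\}$, let $b_r$ and $a_r$ be the mean and the mean absolute deviation, over $[\eta,1-\eta]$, of the quantile function of $\hat\theta_r$. Consider the Borel subset of $\Omega$ on which $a_r$ is eventually positive and $(\hat\theta_r-b_r)/a_r$ converges to a distribution function taking some value in $(\eta,1-\eta)$. As $\eta$ varies, these sets cover all points with a limit law.

By the theorems of Egorov and Lusin, each such set is, up to a null set, a countable union of compact sets $E$ on which the convergence is uniform and the limit law is continuous, in the Lévy metric. Almost every point of $E$ is a density point. In case (c) we require density one with respect to all shrinking rectangles with sides parallel to the axes, which holds almost everywhere by the strong density theorem (Saks (1937)). We also require linear density one in the horizontal and vertical sections. It suffices to prove necessity at such a point. From now on $(x,p)$, $E$, $\eta$ and the limit law $H$ at $(x,p)$ are fixed.

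Call $y$ a *central level* at $(x',p')\in E$ if $\eta<K_r(x',p';y)<1-\eta$. For such a level put

$$\omega(v)=\sup_{|u|\le v}|G(y\mid x'+u)-p'|,\qquad h=\inf\{v:\ rv\,\omega(v)^2\ge p(1-p)\},$$

and define $\sigma$ by $rh\sigma^2=p(1-p)$. Then

$$\omega(v)\le\sigma\ \text{ for }v<h,\qquad\omega(v)\ge\sigma\ \text{ for }v>h.\tag{10}$$

Along any sequence in $E$ converging to $(x',p')$, central levels converge to $\theta(x',p')$, by Lemma 1 with $h_r=1$. The continuity of $G$ then gives $rh\to\infty$, that is, $\sigma\to0$. If $(x',p')$ is not flat, then $\omega(v)$ stays away from zero for each $v>0$, and so $h\to0$. By compactness, $\sigma\to0$ uniformly over $E$ and its central levels, and in cases (b) and (c) so does $h$.

Take base points $(x_r,p_r)\in E$ converging to $(x,p)$, with central levels $y_r$ and corresponding $a_r,h_r,\sigma_r$. Set

$$d_r(s,t)=\{G(y_r+ta_r\mid x_r+sh_r)-p_r\}/\sigma_r .$$

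By Helly's theorem, along a subsequence $d_r(s,t)$ converges for all rational $s$ and all $t$. Then $d_r(\cdot,t)\to d(\cdot,t)$ for every $t$, where $d$ is nonincreasing in $s$ and nondecreasing in $t$. We call $d$ a *tangent* if, in addition, every admissible shift $(s,\delta)$ is a limit of points

$$\big((x'_r-x_r)/h_r,\ (p'_r-p_r)/\sigma_r\big),\qquad(x_r',p_r')\in E.\tag{11}$$

When $(x_r,p_r)=(x,p)$, this follows from the density property. Define

$$\Phi_\lambda(s,\delta;t)=\pi\big(\lambda^{1/2}\{d(s+\cdot,t)-\delta\}\big),\qquad\lambda>0 .$$

Identities between monotone functions of $t$ are understood to hold at continuity points.

**Lemma 3.** *For every tangent, $\Phi_1(0,0;\cdot)$ is a translate of $H$. Suppose that $(s,\delta)$ is admissible and that $d(s+\cdot,t)-\delta$ is proper for some $t$. Then, for each $\lambda$, the function $\Phi_\lambda(s,\delta;\cdot)$ satisfies one of the following:*

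(T1) *it is of the type of $H$;*

(T2) *it takes only the values $0$ and $1$, except possibly at one point;*

(T3) *its range lies in $[H(u-),H(u)]$ for some real $u$.*

**Proof.** By (10), $d(\cdot,0)$ is bounded near zero and is not identically zero. Lemma 1 gives $\eta\le\pi(d(\cdot,0))\le1-\eta$, so it is proper. Since $(y_r-b_r)/a_r$ is bounded, Lemma 1 also gives the first assertion.

Next apply Lemma 1 at the points in (11), with sample size $\lfloor\lambda r\rfloor$. It shows that

$$K_{\lfloor\lambda r\rfloor}(x_r',p_r';y_r+ta_r)\to\Phi_\lambda(s,\delta;t).$$

By the choice of $E$, the left side equals $H_r(A_rt+B_r)$, where $A_r>0$ and $H_r\to H$ weakly. Pass to a subsequence along which $A_r$, $B_r$ and $B_r/A_r$ converge in the extended line. If $A_r$ or $|B_r|$ tends to infinity, we get (T2). Otherwise we get (T1) or (T3), according as the limit of $A_r$ is positive or zero. ∎

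We shall also need tangents whose scale is nearly as large as that of any neighbor. The selection is of a kind familiar from rescaling arguments; compare Zalcman (1975).

**Lemma 4.** *In cases (b) and (c) there is a tangent such that*

$$\sup_{|u|<3}|d(s+u,t)|\ge\tfrac12\quad\text{whenever }\eta<\Phi_1(s,0;t)<1-\eta.\tag{12}$$

*In cases (a) and (c) there is a tangent such that*

$$\sup_{|u|<1/4}|d(u,t)-\delta|\le2\quad\text{whenever }\eta<\Phi_1(0,\delta;t)<1-\eta.\tag{13}$$

**Proof.** Let $\epsilon_r\to0$. Among the points $(x',p)\in E$ and their central levels, choose $x_r$ and $y_r$ so that $h-\epsilon_r|x'-x|$ is at least half its supremum, which is positive. Then $|x_r-x|\le h_r/\epsilon_r$, and every competitor satisfies

$$h\le2h_r+\epsilon_r|x'-x_r|.$$

Apply the density property to intervals or rectangles centered at $(x,p)$ with half-sides $2h_r/\epsilon_r$ and $\sigma_r/\epsilon_r$. Since $h$ and $\sigma$ tend to zero uniformly, $\epsilon_r$ can be fixed in advance to decrease so slowly that $x_r\to x$ and (11) holds, with $p_r'=p$ when $\delta=0$.

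Suppose that $\eta<\Phi_1(s,0;t)<1-\eta$. By Lemma 1, $y_r+ta_r$ is eventually a central level at $(x'_r,p)$. Its scales therefore satisfy $h\le(2+o(1))h_r$ and $\sigma\ge(2^{-1/2}-o(1))\sigma_r$. Now (10) gives (12).

For (13), keep $x$ fixed and treat $\sigma-\epsilon_r|p'-p|$ in the same way. The relevant competitors then have $\sigma\le(2+o(1))\sigma_r$ and $h\ge(\frac14-o(1))h_r$, and (10) applies again. ∎

After a translation in $t$, we always suppose that $\Phi_1(0,0;\cdot)=H$.

**5. TWO-TAILED LIMITS.** Let $H$ be two-tailed and let $d$ be any tangent. Parts (a) and (b) are treated together by writing

$$e_{z,t}=d(\cdot,t)-z\quad\text{(shifts in }p),\qquad e_{z,t}=d(z+\cdot,t)\quad\text{(shifts in }x).$$

In case (c) either choice is allowed. Put $\Phi_\lambda(z;t)=\pi(\lambda^{1/2}e_{z,t})$ and $I^\pm(z,t)=I^\pm(e_{z,t})$.

*Step 1: shifts change only the location.* The set of $z$ for which $\Phi_1(z;\cdot)$ is of the type of $H$ is open. Indeed, at such a $z$ all the $e_{z,t}$ are proper, and there are $t_1<t_2$ for which $\Phi_1(z;t_2)-\Phi_1(z;t_1)$ exceeds the largest jump of $H$. This inequality, and properness at $t_1$ and $t_2$, persist for nearby $z$. They exclude (T2) and (T3). Let $\Delta$ be the component of this open set which contains zero.

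For $z\in\Delta$, the continuity of $\pi$ shows that the limits of $e_{z,t}$ as $t\to\infty$ and $t\to-\infty$ are high and low, respectively. So every $\Phi_\lambda(z;\cdot)$ has limits $0$ and $1$ and takes its values strictly between them. Lemma 3 gives

$$\Phi_\lambda(z;t)=H\big((t-B_\lambda(z))/A_\lambda\big),\qquad z\in\Delta.\tag{14}$$

Here $A_\lambda$ does not depend on $z$. The reason is that each quantile $B_\lambda(z)+A_\lambda(z)H^{-1}(u)$ is nondecreasing in $z$, while $H^{-1}$ is unbounded in both directions. In particular $A_1=1$, $B_1(0)=0$, and $B_1$ is nondecreasing.

We note that

$$\text{if }z_1=\sup\Delta<\infty,\text{ then }e_{z_1,t}\text{ is low for every }t.\tag{15}$$

To see this, observe that $e_{z_1,t}\le e_{0,t}$ is never high, so that $\Phi_1(z_1;t)=\lim_{z\uparrow z_1}\Phi_1(z;t)$. If this is positive for one $t$, then $B_1(z)$ has a finite limit. Then $\Phi_1(z_1;\cdot)$ is of the type of $H$, contrary to the definition of $\Delta$.

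Call the tangent *crossing* if, for each $z\in\Delta$, we have $e_{z,t}(0+)>0$ for some $t$ and $e_{z,t}(0-)<0$ for some $t$. Put

$$q^+(v)=H^{-1}(1-e^{-v}),\qquad q^-(v)=H^{-1}(e^{-v}),\qquad w=q^+-q^-.$$

*Step 2: for a crossing tangent the functions $I^\pm$ are powers.* For either kind of shift, $I^+(z,t)$ and $I^-(z,t)$ are convex in $z\in\Delta$. Where they are positive, the first is strictly decreasing and the second strictly increasing in $z$. Let

$$t^+(z,v)=\sup\{t:I^+(z,t)<v\},\qquad t^-(z,v)=\inf\{t:I^-(z,t)<v\}.$$

Inverting the monotone functions in Lemma 2 and using (14), we obtain, for almost every $v>0$,

$$B_\lambda(z)+A_\lambda q^\pm(\lambda v)\to t^\pm(z,v)\qquad\text{as }\lambda\to\infty.\tag{16}$$

Hence $A_\lambda w(\lambda v)\to L(v)=t^+(z,v)-t^-(z,v)$. The function $L$ is nonnegative, nondecreasing and independent of $z$. It is finite for small $v$, because the tangent is crossing.

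We claim that $0<L<\infty$ on some interval. Otherwise $L=0$ on $(0,v_0)$ and $L=\infty$ beyond, for some $v_0\in(0,\infty]$. For each $z$, the functions $t^\pm(z,\cdot)$ are then equal and constant on $(0,v_0)$. So $I^+(z,t)\ge v_0$ and $I^-(z,-t)\ge v_0$ for large $t$, and in particular $v_0<\infty$. Strict monotonicity in $z$ makes both inequalities strict at $z=0$. Then $L$ is finite slightly beyond $v_0$, a contradiction.

A positive measurable function $w$ is regularly varying if $w(\lambda v)/w(\lambda)$ has a finite positive limit for all $v$ in a set of positive measure (Bingham, Goldie and Teugels (1987), Theorem 1.4.1). Thus $w$ varies regularly with some index $\kappa\ge0$, $A_\lambda$ varies regularly with index $-\kappa$, and $L(v)=cv^\kappa$. Since $I^\pm$ are finite, $t^\pm(z,v)\to\pm\infty$ as $v\to\infty$. Hence $\kappa>0$.

It follows that $t^+(z,0+)$ and $t^-(z,0+)$ have a common value $\varphi(z)$. As $q^-(v)<0<q^+(v)$ for large $v$, (16) gives $B_\lambda(z)\to\varphi(z)$. So $A_\lambda q^\pm(\lambda v)\to t^\pm(z,v)-\varphi(z)$. These limits do not depend on $z$. By the regular variation of $A_\lambda$ they are multiples of $v^\kappa$, and they are unbounded. With $k=1/\kappa$ we conclude that

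$$I^+(z,t)=c^+(t-\varphi(z))_+^k,\qquad I^-(z,t)=c^-(\varphi(z)-t)_+^k\tag{17}$$

for $z\in\Delta$ and all $t$, with constants $c^\pm>0$. Moreover, $q^+$ and $-q^-$ vary regularly with index $1/k$, and their ratio tends to $(c^-/c^+)^{1/k}$. Thus $k$ and $c^+/c^-$ depend only on $H$.

*Step 3: identification of a crossing tangent.* By (17), as $t\to\infty$,

$$\frac{I^+(z,t)-c^+t^k}{kc^+t^{k-1}}\to-\varphi(z),\qquad\frac{I^-(z,-t)-c^-t^k}{kc^-t^{k-1}}\to\varphi(z).$$

Both left sides are convex in $z$. So $\varphi$ is affine, and its slope is positive by strict monotonicity.

If $z_1=\sup\Delta$ were finite, letting $z\uparrow z_1$ in (17) would give $e_{z_1,t}(0+)>0$ for large $t$, contrary to (15). By symmetry, $\Delta=\mathbb R$.

For shifts in $p$, differentiate (17) twice in $z$. The length of $\{s>0:d(s,t)>z\}$ is found to be a constant multiple of $c^+(t-\varphi(z))^{k-2}$ when $t>\varphi(z)$, and zero when $t<\varphi(z)$. This length is nonincreasing in $z$ and not always zero, so $k\ge2$. The length of $\{s<0:d(s,t)<z\}$ is found in the same way.

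For shifts in $x$, one differentiation shows that $d(z,t)_\pm^2$ is a constant multiple of $c^\pm(t-\varphi(z))_\pm^{k-1}$. Here monotonicity gives $k\ge1$.

In either case there are $c_0,c_1>0$ with

$$d(s,t)=c_0\,d^*(c_1s,\ t-\varphi(0)).\tag{18}$$

For shifts in $p$, $d^*$ is (5) with $\alpha=1/(k-2)$ and $(1-\rho)/\rho=c^+/c^-$. For shifts in $x$, it is (6) with $\gamma=(k-1)/2$ and $\rho^2/(1-\rho)^2=c^+/c^-$. So $d^*$ is determined by $H$.

*Step 4: every tangent is crossing.* Suppose that $d$ is not crossing. By symmetry, assume that $e_{z_0,t}(0+)\le0$ for all $t$, for some $z_0\in\Delta$. Put $d_\infty=\lim_{t\to\infty}d(\cdot,t)$.

The limit of $e_{z,t}$ as $t\to\infty$ is high for each $z\in\Delta$ with $z>z_0$. For shifts in $x$, this forces $d_\infty=0$ on $(z_0,\infty)$. For shifts in $p$, where $d_\infty\le z_0$ on $(0,\infty)$, it forces $d_\infty=\infty$ on $(-\infty,0)$. In both cases (15) gives $\sup\Delta=\infty$. We draw two conclusions.

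First, $d$ violates (13) for shifts in $p$, and (12) for shifts in $x$. To see this, let $z\to\infty$ and choose $t=t(z)$ with $\eta<\Phi_1(z;t)<1-\eta$. For shifts in $p$, we have $e_{z,t}\le z_0-z$ on $(0,\infty)$, contrary to (13). For shifts in $x$, every limit of $e_{z,t}$ is nonpositive, and under (12) it is not identically zero. This would give $\Phi_1(z;t)\to0$.

Second, $|q^-(v)|=O(\log v)$ as $v\to\infty$. We show first that $B_1(2z)-B_1(z)$ is bounded as $z\to\infty$. If not, there are $z_j\to\infty$ and $t_j\ge0$ with

$$\Phi_1(z_j;t_j)\to1,\qquad\Phi_1(2z_j;t_j)\to0.$$

For shifts in $x$, let $f$ be a subsequential limit of $z_j^{1/2}d(z_j\,\cdot,t_j)$. It is $\infty$ on $(-\infty,0)$, because $d(-\infty,0)>0$, and it is nonpositive on $(0,\infty)$. By (9) and continuity, $f(1+\cdot)$ is high, so $f(\infty)\ge0$. Then $f(2+\cdot)$ is high as well, which contradicts $\Phi_1(2z_j;t_j)\to0$.

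For shifts in $p$, let $f$ be a subsequential limit of $z_j^{-1}d(z_j^{-2}\,\cdot,t_j)$. It vanishes on $(0,\infty)$. Since $f-1$ is high, $f(0-)=\infty$. Then $f-2$ is high, and the same contradiction results.

Therefore $B_1(z)=O(\log z)$. On the other hand, Lemma 2 gives, for large $z$,

$$H(-B_1(z)-1)\le\Phi_1(z;0)\le \exp\{-I^-(z,0)\}\le \exp(-cz).$$

This proves the second conclusion.

By the first conclusion, the tangent supplied by Lemma 4 is crossing. Step 2, applied to that tangent, shows that $|q^\pm|$ vary regularly with positive index. By the second conclusion and its reflection, every tangent is then crossing.

*Step 5: the local form.* Use tangents based at $(x,p)$ itself. Every sequence of sample sizes has a subsequence along which such a tangent exists, and it is given by (18). The sign of (18) near $s=0$ shows that the level $\theta(x,p)$ corresponds in the limit to $t=\varphi(0)$. So (4) holds with limit $d^*$ along this subsequence of the $a_r$, after $h_r$ and $\sigma_r$ are multiplied by constants.

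The estimator is consistent, so $a_r\to0$. Lemma 1 with sample size $r+1$ shows that $(\hat\theta_{r+1}-b_r)/a_r$ also converges to $H$. Hence $a_{r+1}/a_r\to1$, and every sequence $a\downarrow0$ is asymptotic to a sequence of values $a_r$.

Measure the distance between two forms by $\iint|\arctan d-\arctan d'|\exp(-s^2-t^2)\,ds\,dt$. We have shown that the infimum over $h$ and $\sigma$ of the distance from the left side of (4) to $d^*$ tends to zero with $a$. For monotone functions this implies convergence at continuity points. So $G$ has local form $d^*$, and parts (a) and (b) are proved.

In case (c), both versions of (18) hold for the same tangent. Taking $s=0$ gives $\gamma=1$ and $\rho=\frac12$ in (6). This proves part (c) for two-tailed limits.

**6. LIMITS WITH A FINITE ENDPOINT.** It remains to show that in case (c) the law $H$ must be two-tailed. Suppose that it is not. By symmetry and translation, assume that the interior of $\{0<H<1\}$ is $J=(0,t_1)$, with $t_1\le\infty$. For any tangent, $d(\cdot,t)$ is then proper for $t\in J$ and low for $t<0$.

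We first show that $H(0)=0$. Otherwise $e=\lim_{t\downarrow0}d(\cdot,t)$ is proper, with $\pi(e)=H(0)$. For small $s>0$, the function $\Phi_1(s,0;\cdot)$ vanishes for $t<0$. By (8), its right limit at zero lies strictly between $0$ and $H(0)$. By continuity, it exceeds $H(0)$ somewhere. This is incompatible with each of (T1)–(T3).

For $t\in J$, define the positive quantities

$$R(t)=\sup\{s:d(s,t)>-\infty\},\qquad V(t)=d(-\infty,t).$$

Fix $t_*\in J$, and let $0\le s<R(t_*)$ and $0\le\delta<V(t_*)$. Then $\Phi_\lambda(s,\delta;t)$ vanishes for $t<0$ and lies in $(0,1)$ for $t_*\le t<t_1$. Since $H(0)=0$, only (T1) is possible. Multiplication by $\lambda^{1/2}$ does not affect whether a function is low, so

$$\Phi_\lambda(s,\delta;t)=H((t-t_0)/A_\lambda),\tag{19}$$

where $A_\lambda$ may depend on $(s,\delta)$, and $t_0=t_0(s,\delta)<t_*$ does not depend on $\lambda$.

We claim that $d(\cdot,t_*)$ is constant to the left of $R(t_*)$. If not, $s$ and $\delta$ can be chosen as above with $d(s-,t_*)<\delta$. By Lemma 2, $\Phi_\lambda(s,\delta;t_*)\to0$ as $\lambda\to\infty$. Then (19) gives $A_\lambda\to\infty$, and so $\Phi_\lambda(s,\delta;t)\to0$ for every $t$. By Lemma 2 again, $d(s+,t)\le\delta$ for every $t$.

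Now take $s<s'<R(t_*)$ and $\delta<\delta'<V(t_*)$. The limit of $d(s'+\cdot,t)-\delta'$ as $t\to\infty$ is not high. So $\Phi_1(s',\delta';\infty)<1$, contrary to (19). This proves the claim.

Thus, for $t\in J$, $d(\cdot,t)$ equals $V(t)$ to the left of $R(t)$ and $-\infty$ to the right. Both $R(t)$ and $V(t)$ are finite, since $d(\cdot,t)$ is proper. Let $\Xi$ be the distribution function of the maximizer of $W(u)-u$ over $u\ge0$. It is continuous and strictly increasing on $[0,\infty)$. Reversing time at $R(t)$ gives

$$\Phi_\lambda(s,\delta;t)=\Xi\big(\lambda\,(R(t)-s)\,(V(t)-\delta)^2\big),\qquad s<R(t),\ \delta<V(t).\tag{20}$$

If $t_1$ were finite, both endpoints of $\Phi_\lambda(0,0;\cdot)$ would be independent of $\lambda$, and by (19) so would the function itself. This contradicts (20), so $J=(0,\infty)$.

By (19) and (20) at $s=\delta=0$, the monotone function $f=\Xi^{-1}\circ H$ satisfies $\lambda f(t)=f(t/A_\lambda)$ for all $\lambda,t>0$. Hence $A_\lambda$ is multiplicative and monotone in $\lambda$, and $f(t)=ct^k$ for a number $k>0$ determined by $H$. For the nonnegative shifts considered above, (19) and (20) now give

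$$(R(t)-s)(V(t)-\delta)^2=c(s,\delta)\,(t-t_0(s,\delta))^k,\qquad t>t_0(s,\delta).\tag{21}$$

Take a tangent satisfying (12). If $V(0+)=0$, choose $t$ small and then $s$ so that $\Phi_1(s,0;t)=\frac12$ in (20). Then $R(t)-s>3$ and $V(t)<\frac12$, which violates (12). So $V(0+)>0$, and $t_0(0,\delta)=0$ for small $\delta\ge0$. Comparing two such values of $\delta$ in (21) shows that $V$ is constant. Hence $R(t)$ is a multiple of $t^k$. For $s>0$, (21) says that $t^k-t_0^k$ is a multiple of $(t-t_0)^k$, with $t_0>0$. Therefore $k=1$.

Take instead a tangent satisfying (13). For each $t>0$ there is a $\delta$ with $\Phi_1(0,\delta;t)=\frac12$, so (13) gives $R(t)\ge\frac14$. Then $t_0(s,0)=0$ for small $s\ge0$, and (21) shows that $R$ is constant. Hence $V(t)$ is a multiple of $t^{k/2}$. For $\delta>0$, (21) says that $t^{k/2}-t_0^{k/2}$ is a multiple of $(t-t_0)^{k/2}$, with $t_0>0$. Therefore $k=2$.

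Both tangents exist by Lemma 4, and $k$ depends only on $H$. This contradiction completes the proof of the theorem. ∎

The exceptional sets cannot be dispensed with. Let $N$ be the standard normal distribution function, put $u=x-\frac12$, and take

$$G(y\mid x)=N\big(y-u+c\min(y_+,u_-)\big),\qquad c\ge0 .$$

The median curve is linear, and the observations at $x=\frac12$ are normal. At $(\frac12,\frac12)$, relation (4) holds with $d_c(s,t)=t-s+c\min(t_+,s_-)$. By Lemma 1 the estimator converges at rate $r^{-1/3}$ to the two-tailed law $H_c(t)=\pi(d_c(\cdot,t))$.

By (9) and Lemma 2, both tails of $H_c$ have logarithm asymptotic to $-|t|^3/6$. In the families $\mathcal W$ and $\mathcal S$, only Chernoff's type has tail exponent three with equal constants on the two sides. Now $H_0$ is of Chernoff's type, and $H_c=H_0$ on $(-\infty,0]$. So $H_c$ can belong to either family only if $H_c=H_0$. But $H_c(1)\to1$ as $c\to\infty$, and hence for large $c$ it belongs to neither.

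Two questions are left open. The limits with a finite endpoint have not been classified in cases (a) and (b). Also, the errors in the last example are not identically distributed. We do not know whether, when they are, a two-tailed limit law at a single pair $(x,p)$ already forces regular variation of both the error distribution and the regression function.
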